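# The Minimal Penalty for Order Selection in Exponential Power Mixture Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exponential power mixture regression gives each component its own scale and shape, and contains the normal model. We determine how strongly its likelihood must be penalized to recover the number of components. We assume a correctly specified model with an intercept, bounded covariates that have a density, distinct true regression vectors, and a compact parameter space with shapes at least one. If one true component is normal and interior to the parameter space, the likelihood ratio statistic with $r$ surplus components lies between $(r/20-11/10)\log n$ and $(r/20)\log n$, up to $o_P(\log n)$. Hence, when the interior of the parameter space contains a normal law, a penalty of $c\log n$ per component on minus twice the log-likelihood is consistent for every such true model and every fixed upper bound on the order if and only if $c\ge 1/20$. The statistic is only $O(\log\log n)$ if no true component is normal, or if shapes above two are excluded.

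**Keywords:** finite mixture of linear regression models; exponential power distribution; order selection; minimal penalty; likelihood ratio statistic

## 1. Introduction

Fitting a finite mixture of linear regressions requires a choice of the number of components and of the covariates in each. Ref. [1] treated variable selection by penalized likelihood, and Ref. [2] treated both choices under normal errors. Ref. [3] studied component selection for exponential power (EP) mixtures. Jiang, Liu, Zou and Huang [4] combined these ideas in a regression model whose components have EP errors with unknown shapes, and tuned it by a modified Bayesian information criterion (BIC). Their theory assumes a nonsingular Fisher information matrix, which fails when a surplus component has weight zero, and it does not cover the criterion. Ref. [5] allows surplus components in variable selection, under a strong identifiability condition that excludes normal components with unknown intercept and variance.

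An information criterion succeeds when its penalty exceeds what surplus components can gain in likelihood. Ref. [6] proved the consistency of BIC under smoothness, moment and linear independence conditions. Ref. [7] showed that the minimal penalty for smooth location mixtures has the much smaller order $\log\log n$. For Lipschitz kernels, which include those considered here, Ref. [8] bounded the gain by $O_P(\log n)$ with an unspecified constant and obtained consistency for penalties of larger order than $\log n$. The classical examples of a diverging gain use unbounded parameters. The order is $\log\log n$ for normal location mixtures [9,10] and at least $\log n$ for neural networks [11].

In this paper, we find the exact minimal penalty for the model of [4], under Conditions (C1)–(C3) below and with the normal shape in the interior of the parameter space. Over all true models and all fixed upper bounds on the order, it is $(\log n)/20$ per component. Thus the order $\log n$ is necessary although the parameter space is compact and the densities are bounded. The hard case is a normal true component. Four nearly normal components, with shapes on both sides of two, can form a bump of width $n^{-1/10}$. Choosing the best of about $n^{1/10}$ positions gains $(\log n)/5$. The main work is to prove that no configuration gains more per component.

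Several ingredients come from earlier work. Cancellation in overfitted normal mixtures and its connection with Gauss quadrature are studied in [12,13]. Lemma A2 is a weighted form of the sign-change argument of [14]; see [15,16] for its exponent. Lemma A1 follows the use of Noetherian rings in [17], an idea applied to mixture moments in [18]. We bound the likelihood from above through local entropy, as in [7], and from below through many nearly uncorrelated scores, as in [9,11].

Section 2 states the model and the likelihood ratio bounds. Section 3 constructs the mixtures behind the lower bound, and Section 4 derives the minimal penalty. Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2. Methodology

The EP density with scale $\sigma$ and shape $p$ is

$$f(z;\sigma,p)=\frac{p}{\Gamma(1/p)2^{1+1/p}\sigma}\exp\Big(-\frac12\Big|\frac z\sigma\Big|^p\Big).$$

We write $\varphi_\sigma=f(\cdot\,;\sigma,2)$. A component has parameter $\theta=(\beta,\sigma,p)\in\Theta$. Let $\Gamma_m$ be the set of $\gamma=(w_i,\theta_i)_{i\le m}$ with $w_i\ge0$, $\sum_i w_i=1$ and $\theta_i\in\Theta$, and put

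$$f_\gamma(y|x)=\sum_{i=1}^m w_i f(y-x^T\beta_i;\sigma_i,p_i).$$

The observations $(X_i,Y_i)$ are independent copies of $(X,Y)$, where $Y$ has conditional density $f_0$ given $X$. Define

$$\ell_n(\gamma)=\sum_{i=1}^n\log\frac{f_\gamma(Y_i|X_i)}{f_0(Y_i|X_i)},\qquad \Lambda_n(m)=2\max_{\gamma\in\Gamma_m}\ell_n(\gamma).$$

We use the following conditions.

(C1) $X=(1,U^T)^T\in\mathbb R^d$, where $U$ is bounded and has a Lebesgue density. The case $d=1$, without covariates, is allowed.

(C2) $\Theta$ is a compact subset of $\mathbb R^d\times(0,\infty)\times[1,\infty)$.

(C3) $f_0=f_{\gamma_0}$ for some $\gamma_0\in\Gamma_{m_0}$ with positive weights and pairwise distinct regression vectors.

**Remark 1.** *No condition is placed on the Fisher information or on moments of likelihood ratios. The true shapes may differ between components, and Laplace and normal components are allowed.*

**Theorem 1.** *Assume (C1)–(C3) and fix $r\ge0$. Almost surely:*

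(a) *If $r\ge1$, then* $\displaystyle\limsup_{n\to\infty}\frac{\Lambda_n(m_0+r)}{\log n}\le\frac r{20}-\frac1{80}$.

(b) *If $r\le2$, or no true shape equals $2$, or $\Theta\subset\{p\le2\}$, then $\Lambda_n(m_0+r)=O(\log\log n)$.*

**Theorem 2.** *Assume (C1)–(C3), and suppose that some true component has shape $2$ and lies in the interior of $\Theta$. Let $g\ge1$ and $q\ge0$ be integers with $4g+q\le r+1$. Then, for every $\varepsilon>0$,*

$$P\left\{\frac{\Lambda_n(m_0+r)}{\log n}\ge\frac g5-\frac g{g+2q}-\varepsilon\right\}\to1.$$

Take $g=\lfloor(r+1)/4\rfloor$ and $q=0$ when $r\ge3$, and use $\Lambda_n(m_0+r)\ge0$ otherwise. Under the conditions of Theorem 2, we obtain for every $r\ge1$

$$\frac r{20}-\frac{11}{10}-o_P(1)\le\frac{\Lambda_n(m_0+r)-\Lambda_n(m_0)}{\log n}\le\frac r{20}-\frac1{80}+o_P(1).\tag{1}$$

The choice $g=1$, $q=3$ gives the positive lower bound $2/35$ already at $r=6$.

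## 3. Construction of the Overfitted Mixtures

Let the normal true component have weight $\bar w$ and scale $\sigma$. Theorem 2 is trivial unless $N_0=g+2q>5$. For small $\varepsilon>0$, put

$$\delta=n^{-1/(2N_0)-\varepsilon},\qquad s=n^{-1/10+\varepsilon},\qquad \nu=\frac1{10}-\frac1{2N_0}-2\varepsilon>0,$$

so that $\delta/s=n^\nu$. We replace this component by $4g+q$ components with the same slopes. A component *at position* $c$ has its intercept increased by $c$.

**Step 1.** *Spread the component.* For a standard normal $Z$, consider the equations

$$\sum_{l=1}^{g+q}v_ly_l^j=EZ^j,\qquad j=0,\dots,N_0-1.$$

The Gauss–Hermite rule with $g+q$ nodes solves them. The Jacobian with respect to all the weights and the last $q$ nodes is a confluent Vandermonde matrix, up to nonzero column factors. Hence there are disjoint closed intervals $J_1,\dots,J_g$ such that every $(y_1,\dots,y_g)\in\prod_lJ_l$ extends to a solution with bounded nodes and weights bounded away from zero. Place normal components of weight $\bar wv_l$ and variance $\sigma^2-\delta^2$ at the positions $c_l=\delta y_l$.

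**Step 2.** *Form groups of four.* Let $(z_a,\lambda_a)_{a\le4}$ be the four-point Gauss–Hermite rule. For $l\le g$, replace the $l$-th component by four normal components at $c_l+sz_a$, with weights $\bar wv_l\lambda_a$ and variance $\tilde\sigma^2=\sigma^2-\delta^2-s^2$.

**Step 3.** *Perturb the shapes.* Fix $e\in\mathbb R^4\setminus\{0\}$ with $\sum_ae_az_a^j=0$ for $j=0,1,2$. Give the $a$-th member of group $l$ the shape $2+\eta_le_a/(\bar wv_l\lambda_a)$.

Steps 1 and 2 change the density by $O(\delta^{N_0}+s^8)=o(n^{-1/2})$. Step 3 acts through

$$\psi_\sigma(z)=\partial_pf(z;\sigma,p)\big|_{p=2}=\varphi_\sigma(z)\Big\{C_*-\frac{z^2}{2\sigma^2}\log\Big|\frac z\sigma\Big|\Big\},\tag{2}$$

where $C_*$ is a numerical constant. A third difference of $z^2\log|z|$ at spacing $s$ is a bump with $L^2$ norm of order $s^{5/2}$. Since $s\gg n^{-1/10}$, we can have $|\eta_l|s^{5/2}$ of order $(\log n/n)^{1/2}$ while the second-order effect $\eta_l^2$ remains $o(n^{-1/2})$. The positions $c_1,\dots,c_g$ are then free to follow the noise in the sample.

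## 4. Choice of the Tuning Parameters

Fix an upper bound $M\ge m_0$, and let $\mathcal M(\gamma)$ be the number of nonzero entries in $\beta_1,\dots,\beta_m$. Let $(\hat m,\hat\gamma)$ minimize

$$IC(m,\gamma)=-2\sum_{i=1}^n\log f_\gamma(Y_i|X_i)+a_nm+b_n\mathcal M(\gamma)\tag{3}$$

over $m\le M$ and $\gamma\in\Gamma_m$, where $a_n,b_n\ge0$ and $a_n+b_n=o(n)$.

**Theorem 3.** *Assume (C1)–(C3).*

(a) *If $a_n\ge(\log n)/20$, then almost surely $\hat m=m_0$ for all large $n$. If also $b_n/\log\log n\to\infty$, then almost surely, for all large $n$ and after relabelling, each fitted regression vector has the true support.*

(b) *Suppose that some true component has shape $2$ and is interior to $\Theta$. Let $a_n\le c\log n$ with $c<1/20$, and let $b_n=o(\log n)$. If $M-m_0>22/(1-20c)$, then $P(\hat m>m_0)\to1$. When $a_n=o(\log n)$, it suffices that $M-m_0\ge6$.*

*In particular, suppose that the interior of $\Theta$ meets $\{p=2\}$. Then the choice $a_n=c\log n$, $b_n=0$ is consistent for all $f_0$ satisfying (C3) and all fixed $M\ge m_0$ if and only if $c\ge1/20$.*

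The modified BIC of [4], with zeros counted exactly, corresponds to $a_n=3\log n$ and $b_n=\log n$. Its global minimizer is therefore strongly consistent for both the order and the variables. The Akaike and Hannan–Quinn penalties fall under part (b).

## 5. Discussion

Allowing the shape to vary on both sides of the normal value makes a logarithmic penalty necessary. If shapes are restricted to $[1,2]$, Theorem 1(b) reduces the gain from surplus components to $O(\log\log n)$.

The results concern global maximizers in a correctly specified model with fixed $d$ and $M$. They do not describe the output of an EM algorithm. They are also asymptotic: since $n^{1/10}$ grows slowly, they do not recommend the constant $1/20$ for moderate samples. The bounds (1) determine the gain per component, but leave open the exact constant for a given $r$, and whether logarithmic growth occurs for $r=3,4,5$.

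## Appendix A

We write $\lesssim$ for inequality up to a constant and $\lessapprox$ for inequality up to a factor $(\log n)^C$. Constants do not depend on $n$ or $\gamma$, and $n$ is large. Integrals and norms in $(x,y)$ refer to $P_X\otimes dy$, and $x=(1,u^T)^T$ ranges over the support of $X$. Put

$$H(\gamma)=\|\sqrt{f_\gamma}-\sqrt{f_0}\|_2,\qquad h=C_0(\log n/n)^{1/2},$$

where the large constant $C_0$ is fixed in the proof of Theorem 1. The densities are bounded, so $\|f_\gamma-f_0\|_2\lesssim H(\gamma)$.

Choose $B$ with $|x^T\beta|\le B$ on $\Theta$. Choose $L=C\log n$ so that every $f_\gamma$ gives mass at most $n^{-10}$ to $\{|y|>L\}$. Let $\Omega=\{|y|\le L\}$, $\Omega_1=\{|y|\le B+1\}$ and $\Omega_2=\Omega\setminus\Omega_1$.

### A.1. Two Auxiliary Lemmas

A *jet functional* at $\gamma^*$ is a constant-coefficient differential operator in $\gamma$ followed by evaluation at $\gamma^*$.

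**Lemma A1.** *Let $F(\gamma,z)$ and $G(\gamma,\omega)$ be uniformly bounded and holomorphic in $\gamma$ on a polydisc about $\gamma^*$. Here $z$ ranges over any set, and $G$ is measurable in $\omega$ on a finite measure space. Suppose that every jet functional $\mathfrak d$ with $\mathfrak dG(\cdot,\omega)=0$ for almost all $\omega$ satisfies $\mathfrak dF(\cdot,z)=0$ for all $z$. Then, near $\gamma^*$,*

$$\sup_z|F(\gamma,z)|\lesssim\int|G(\gamma,\omega)|\,d\omega.$$

**Proof.** In the ring of holomorphic germs at $\gamma^*$, let $\mathfrak a$ be the ideal generated by the functions $\int\zeta(\omega)G(\cdot,\omega)d\omega$ with $|\zeta|\le1$. The ring is Noetherian, so finitely many of these functions, $G_1,\dots,G_N$, generate $\mathfrak a$. Krull's intersection theorem gives $\mathfrak a=\bigcap_l(\mathfrak a+\mathfrak m^l)$, where $\mathfrak m$ is the maximal ideal. Thus a germ lies in $\mathfrak a$ exactly when it is annihilated by all jet functionals that vanish on $\mathfrak a$. In particular, $F(\cdot,z)\in\mathfrak a$ for every $z$.

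By the same characterization, the bounded holomorphic functions on the polydisc with germ in $\mathfrak a$ form a Banach space. It is the union of the closed, convex, symmetric sets

$$\Big\{F:\ |F|\le l\sum_j|G_j|\ \text{ on the ball of radius }1/l\text{ about }\gamma^*\Big\}.$$

By Baire's theorem, one of these sets contains a ball about zero. □

**Lemma A2.** *Let $\bar w,w_1,\dots,w_k\in[0,1]$, and let $\alpha_i,v_i$ be real with $\rho_i=|\alpha_i|+|v_i|^{1/2}\le1$. Define $\mu_j$ by*

$$\sum_{j\ge0}\mu_jt^j/j!=\sum_{i=1}^kw_ie^{\alpha_it+v_it^2/2}-\bar w.$$

*Then $w_i\rho_i^{2k}\lesssim\mu:=\max_{j\le2k}|\mu_j|$ for every $i$.*

**Proof.** First suppose that $\rho_1=1$. Let $G=\sum_iw_i\varphi_{\sqrt{2+v_i}}(\cdot-\alpha_i)-\bar w\varphi_{\sqrt2}$. Its moments through order $2k$ are $O(\mu)$. A nonzero combination of $k+1$ normal densities with distinct variances has at most $2k$ real zeros [14]. Perturbing the variances shows that $G$ has at most $2k$ sign changes.

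Hence there is a polynomial $P$ of degree at most $2k$, with coefficient norm one, such that $PG\ge0$. By compactness, $|P|\gtrsim1$ on some interval $J$ from a fixed finite list. Therefore $\int_J|G|\lesssim\int PG\lesssim\mu$.

Next, near any parameter point, group the terms of $G$ by their mean and variance at that point. Polynomial multiples of distinct normal densities are linearly independent on $J$. Lemma A1 therefore bounds the value at zero of each group by $C\int_J|G|$. The group containing the first term has only nonnegative terms. By compactness, $w_1\lesssim\int_J|G|\lesssim\mu$.

In general, order $\rho_1\ge\rho_2\ge\cdots$, and suppose that the claim holds for $l<i$ and that $\rho_i>0$. Setting the first $i-1$ weights to zero changes $\mu_j$, for $j\le2k$, by

$$O\Big(\sum_{l<i}w_l\rho_l^j\Big)=O(\mu\rho_i^{j-2k}).$$

Replacing the remaining $(\alpha_l,v_l)$ by $(\alpha_l/\rho_i,v_l/\rho_i^2)$ divides $\mu_j$ by $\rho_i^j$. The first case then gives $w_i\lesssim\mu\rho_i^{-2k}$. □

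### A.2. The Structure of Mixtures Close to the True Model

Fix $\gamma^*\in\Gamma_m$ with $H(\gamma^*)=0$. In this subsection, $\gamma$ lies in a sufficiently small neighbourhood of $\gamma^*$ that does not depend on $n$.

Let $\bar\theta_a=(\bar\beta_a,\bar\sigma_a,\bar p_a)$ be the distinct points among the $\theta_i^*$ and the true component parameters. Let $\bar w_a$ be the true weight of $\bar\theta_a$, possibly zero, and let $I_a=\{i:\theta_i^*=\bar\theta_a\}$. For $i\in I_a$, write $\delta_i=x^T(\beta_i-\bar\beta_a)=\alpha_i+u^Tb_i$, and put

$$D_a(x,z)=\sum_{i\in I_a}w_if(z-\delta_i;\sigma_i,p_i)-\bar w_af(z;\bar\sigma_a,\bar p_a).$$

Then $f_\gamma-f_0=\sum_aD_a(x,y-x^T\bar\beta_a)$. By (C1), there is $\tau\in(0,1/4)$ such that

$$\mathcal X_0=\{x:|x^T(\bar\beta_a-\bar\beta_b)|\ge4\tau\text{ whenever }\bar\beta_a\ne\bar\beta_b\}$$

has positive probability.

Let $D_a^\pm(u,z)$ be the analytic continuation of $D_a(x,\pm z)$ from $z>\max_i|\delta_i|$, defined by $(z\mp\delta_i)^{p_i}=z^{p_i}(1\mp\delta_i/z)^{p_i}$. Here $u$ is complex and $z$ lies on the Riemann surface of the logarithm.

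**Lemma A3.** *For $(u,z)$ in any given compact set, $|D_a^\pm(u,z)|\lesssim H(\gamma)$ for all $\gamma$ near $\gamma^*$.*

**Proof.** We apply Lemma A1 with $G=f_\gamma-f_0$ on the set where $x\in\mathcal X_0$, $|y|\le B+1$ and $|y-x^T\bar\beta_a|\ge\tau$ for all $a$. Let $\mathfrak d$ annihilate $G$ almost everywhere. With $\lambda_a=1/(2\bar\sigma_a^{\bar p_a})$, we have

$$\mathfrak dD_a^\pm(u,z)=R_a^\pm(u,z)\exp(-\lambda_az^{\bar p_a}),$$

where $R_a^\pm$ is a finite sum of terms $z^s(\log z)^l$ with real $s$ and coefficients polynomial in $u$. We must show that $R_a^\pm=0$. By (C1), it suffices to do so for almost every $x\in\mathcal X_0$. For such $x$, analyticity gives $\mathfrak d(f_\gamma-f_0)(y)=0$ for all $y$ other than the points $x^T\bar\beta_a$.

The functions $e^{-cz^p}$, for distinct pairs $(c,p)$ with $c\in\mathbb C\setminus\{0\}$ and $p>0$, are linearly independent over such finite sums. Indeed, along a generic ray to infinity the ratio of any two of their moduli grows or decays faster than every power, whereas a nonzero finite sum has order $|z|^s(\log|z|)^l$.

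Fix one of the points $y_0=x^T\bar\beta_a$. The terms centred elsewhere are holomorphic near $y_0$. Continuing from the right of $y_0$ to its left gives

$$\sum_aR_a^+(u,ze^{\mathrm i\pi})\exp(-\lambda_ae^{\mathrm i\pi\bar p_a}z^{\bar p_a})=\sum_aR_a^-(u,z)\exp(-\lambda_az^{\bar p_a}),$$

where both sums run over the terms centred at $y_0$. If $\bar p_a$ is not an even integer, its exponential on the left occurs nowhere else in this identity. Hence $R_a^+=0$, and by symmetry $R_a^-=0$.

Only even shapes remain. Their exponents $\lambda_a(y-x^T\bar\beta_a)^{\bar p_a}$ differ pairwise by nonconstant polynomials. Letting $y\to\pm\infty$ shows that their coefficients also vanish. □

We record three consequences. First, at $\gamma=\gamma^*$ the lemma gives $\sum_{i\in I_a}w_i^*=\bar w_a$, so the true mixing distribution is identifiable. Second, if $\bar w_a=0$, positivity gives

$$\sup|D_a|\lesssim\sum_{i\in I_a}w_i\lesssim H(\gamma).\tag{A1}$$

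Third, if $\bar w_a>0$, then

$$\sup_{x,\ \tau\le|z|\le2B+1}|D_a(x,z)|+\|D_a\|_{L^2(\mathcal X_0\times[-2\tau,2\tau])}\lesssim H(\gamma).\tag{A2}$$

The first term is bounded by Lemma A3. On the set in the second term, (C3) and the preceding bounds show that every other summand of $f_\gamma-f_0$ is $O(H(\gamma))$.

In the next two lemmas, $H(\gamma)\le h$ and $\bar w_a>0$. Sums over $i$ run over $I_a$, and we omit the index $a$ from barred quantities.

**Lemma A4.** *If $\bar p\ne2$, then $|D_a(x,z)|\lessapprox h(|z|+h)^{-1/2}$ for $|z|\le2B+1$.*

**Proof.** By (A2), we may assume $|z|\le\tau$. Write $f=f(\cdot\,;\bar\sigma,\bar p)$, with primes for derivatives in $z$. The ten distributions

$$f,\ f_\sigma,\ f_p,\ f_{\sigma\sigma},\ f_{\sigma p},\ f_{pp},\ f'',\qquad f',\ f_\sigma',\ f_p'$$

are linearly independent on $(-2\tau,2\tau)$. To see this, separate the even and odd ones. On $z>0$, the first six divided by $f$ are polynomials in $t=z^{\bar p}$ and $\log z$, with distinct leading terms

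$$1,\quad t,\quad t\log z,\quad t^2,\quad t^2\log z,\quad t^2\log^2z.$$

If $\bar p\ne1$, then $f''/f$ contains the new power $z^{\bar p-2}$. If $\bar p=1$, then $f''$ contains a point mass. The three odd ones are independent because no nontrivial combination of $f,f_\sigma,f_p$ is constant.

By (C1), all derivatives in $\theta$ of order at most two are therefore independent on $\mathcal X_0\times(-2\tau,2\tau)$. Thus the integral of a component density against a bounded test function, smooth and compactly supported in $z$, can be given any second-order Taylor polynomial at $\bar\theta$. Choose first $|\theta-\bar\theta|^2$, and then the constant and linear polynomials. By (A2),

$$\sum w_i|\theta_i-\bar\theta|^2+\Big|\sum w_i-\bar w\Big|+\Big|\sum w_i(\theta_i-\bar\theta)\Big|\lesssim h.$$

The function $f'$ is bounded, and $f_\sigma,f_p$ have modulus of continuity $O(t\log(e/t))$. Taylor expansion in $(\sigma,p)$ gives, uniformly,

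$$D_a=R+O(h\log n),\qquad R=\sum w_i\{f(z-\delta_i)-f(z)+\delta_if'(z)\}.$$

Let $\omega=\min(2,\bar p+1/2)$. Treating $|z|>2|\delta_i|$ and $|z|\le2|\delta_i|$ separately, we obtain

$$|R|\lesssim|z|^{-1/2}\sum w_i|\delta_i|^\omega,\qquad |R|\lesssim\sum w_i|\delta_i|\lesssim h^{1/2}.$$

It remains to show that $w_i|\beta_i-\bar\beta|^\omega\lessapprox h$ when $\bar p<3/2$.

For $|z|\ge\tau$ we have $|R|\lesssim he^{-c|z|}$, so $\|R\|_{L^2(\mathcal X_0\times\mathbb R)}\lessapprox h$. The Fourier transform $\hat f$ is proportional to a symmetric stable density, so $\hat f(t)\asymp t^{-\bar p-1}$ as $t\to\infty$. Taking real parts gives

$$|\hat R(t)|\ge\hat f(t)\sum w_i(1-\cos t\delta_i).$$

All these terms are nonnegative. Integration over $1\le t|\delta_i|\le2$ yields $\int R^2dz\gtrsim w_i^2|\delta_i|^{2\bar p+1}$. Finally, $E[|X^Tv|^{2\bar p+1}1_{\mathcal X_0}]\gtrsim|v|^{2\bar p+1}$ by (C1). □

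The next lemma is the source of the constant $1/20$.

**Lemma A5.** *Let $\bar p=2$ and $k=|I_a|$. For each $\gamma$ there is a set $\mathcal K$ of at most $\lfloor k/4\rfloor$ points such that*

$$|D_a(x,z)|\lessapprox h\Big\{1+\sum_{c\in\mathcal K}(|z-c|+h)^{-1/2}\Big\},\qquad|z|\le2B+1.\tag{A3}$$

*For $k\ge4$, the points can be taken from a grid of size $O(n^{1/10-1/(8k)})$ that does not depend on $\gamma$. If $\Theta\subset\{p\le2\}$, one can take $\mathcal K=\emptyset$.*

**Proof.** Again it suffices to consider $|z|\le\tau$. Put $\eta_i=p_i-2$.

*Step 1: bounds on shapes and slopes.* We use Lemma A3 at $u=0$ and $z_0=2\bar\sigma$. The Laplacian of $D_a^+$ in $u$ is $\sum w_i|b_i|^2f''(z_0-\alpha_i;\sigma_i,p_i)$. It is $O(h)$ by Cauchy's estimate, and the factors $f''$ are bounded below by a positive constant.

Next, let $A_i=(z_0-\alpha_i)^{p_i}/(2\sigma_i^{p_i})$, which is close to $2$. Continuing once around the origin in each direction gives

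$$\begin{aligned}&D_a^+(0,z_0e^{2\pi\mathrm i})+D_a^+(0,z_0e^{-2\pi\mathrm i})-2D_a^+(0,z_0)\\&\qquad=\sum w_if(0;\sigma_i,p_i)\big\{(A_i-A_i^2)e^{-A_i}(2\pi\eta_i)^2+O(\eta_i^4)\big\}.\end{aligned}$$

The left side is $O(h)$, and all terms on the right have the same sign. Therefore

$$\sum w_i(\eta_i^2+|b_i|^2)\lesssim h.\tag{A4}$$

If $\Theta\subset\{p\le2\}$, consider instead the difference of the two continuations. Its terms are $w_if(0;\sigma_i,p_i)\{-4\pi\mathrm i\eta_iA_ie^{-A_i}+O(|\eta_i|^3)\}$ with all $\eta_i\le0$. In that case $\sum w_i|\eta_i|\lesssim h$.

*Step 2: reduction to one variable.* Since $\psi_\sigma$ in (2) is Lipschitz, (A4) gives $D_a=F(z)+u^TF_1(z)+O(h)$ uniformly, where

$$F=\sum w_i(\varphi_{\sigma_i}+\eta_i\psi_{\sigma_i})(\cdot-\alpha_i)-\bar w\varphi_{\bar\sigma},\qquad F_1=-\sum w_ib_i\varphi_{\sigma_i}'(\cdot-\alpha_i).$$

The matrix $E[XX^T1_{\mathcal X_0}]$ is positive definite. By (A2), both $F$ and $F_1$ have norm $O(h)$ in $L^2[-2\tau,2\tau]$.

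For $|z|\ge\tau$, the function $F$ is holomorphic in $\gamma$, has Gaussian decay, and is analytic in $z$ on each half-line. Lemma A1, with $G=F$ on $\tau\le|z|\le2\tau$, gives $|F(z)|\lesssim he^{-|z|}$ for $|z|\ge\tau$. In the same way, $\sup_{\mathbb R}|F_1|\lesssim h$. Thus $\|F\|_{L^2(\mathbb R)}\lesssim h$, every fixed moment of $F$ is $O(h)$, and it suffices to prove (A3) for $F$.

By (2),

$$F(z)=A(z)+\sum a_iP_i(z)\log|z-\alpha_i|,$$

where $P_i(z)=(z-\alpha_i)^2\varphi_{\sigma_i}(z-\alpha_i)$, $a_i=-w_i\eta_i/(2\sigma_i^2)$, and $A$ is a sum of polynomial multiples of normal densities with bounded coefficients. We call the $\alpha_i$ *knots* and count them with multiplicity.

Since $\sum w_i|\eta_i|\lesssim h^{1/2}$, the moments of $\sum w_i\varphi_{\sigma_i}(\cdot-\alpha_i)-\bar w\varphi_{\bar\sigma}$ are $O(h^{1/2})$. Lemma A2 with $v_i=\sigma_i^2-\bar\sigma^2$ gives $w_i|\alpha_i|^{2k}\lesssim h^{1/2}$. Also $|a_i|\lesssim(w_ih)^{1/2}$ by (A4). Hence

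$$|a_i|\lesssim h\,s(\alpha_i)^{-5/2},\qquad s(z):=h^{1/5}\big(1+|z|h^{-1/(4k)}\big)^{2k/5}.\tag{A5}$$

For $k\ge4$, both $s$ and its Lipschitz constant are $O(h^{1/10})$ on $[-3,3]$. There is therefore a grid such that each $c\in[-1,1]$ is within $s(c)$ of a grid point, and whose size is

$$O\Big(1+\int_{-1}^1\frac{dz}{s(z)}\Big)=O(h^{-1/5+1/(4k)})=O(n^{1/10-1/(8k)}).$$

*Step 3: passage to a piecewise analytic function.* Put $S(z)=\sum a_iP_i(z)1\{z<\alpha_i\}$. The function $\sum a_iP_i(z)\log(z-\alpha_i)$ is holomorphic in the upper half-plane and has boundary value $F-A+\mathrm i\pi S$. With $\hat F(t)=\int e^{-\mathrm itz}F(z)dz$, shifting the contour to $\operatorname{Im}z=c|t|$ shows that the transform of this boundary value is $O(e^{-c't^2})$ for $t<0$. Since $F$ and $S$ are real,

$$\hat F(t)=\mathrm i\pi\operatorname{sgn}(t)\hat S(t)+O(e^{-c't^2}).$$

Let $T=\log n$. Let $\chi$ be a smooth even cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. Denote by $F^\sharp,S^\sharp$ the results of applying the Fourier multiplier $1-\chi(t/T)$. Then $\|S^\sharp\|_2\lesssim h$, the function $S^\sharp$ has a bounded Lipschitz constant, and

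$$|F-F^\sharp|\lesssim T^{1/2}h,\qquad F^\sharp(z)=-\,\mathrm{p.v.}\!\int\frac{S^\sharp(v)}{z-v}\,dv+O(n^{-1}).\tag{A6}$$

*Step 4: a bound between knots.* Fix $|z|\le2$ and $0<t_0\le1/(2T)$. Let $N=\lceil C\log n\rceil$ with $C$ large. For at least one of $t=t_0N^{-2l}$, $l=0,\dots,k$, no knot satisfies $t/N^2<|\alpha_i-z|<t$. Put $I=\{i:|\alpha_i-z|\le t/N^2\}$.

On $(z+t/N^2,z+t)$ and $(z-t,z-t/N^2)$, the function $S^\sharp$ agrees with entire functions $Q_+$ and $Q_-$, respectively. They are $O(T)$ on the disc of radius $1/T$ about $z$, because $S-S^\sharp$ has a bounded transform supported in $[-2T,2T]$. Their Taylor polynomials of degree $N$ therefore approximate them and their first derivatives within $n^{-2}$ on $[z-t,z+t]$.

A polynomial $P$ of degree $N$ on an interval $J$ satisfies the classical inequalities

$$\sup_J|P|\le(N+1)|J|^{-1/2}\|P\|_{L^2(J)},\qquad\sup_J|P'|\le2N^2|J|^{-1}\sup_J|P|.$$

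By the extremal property of Chebyshev polynomials, enlarging $J$ by $O(|J|/N^2)$ increases $\sup|P|$ by a bounded factor. Since $\|S^\sharp\|_2\lesssim h$, it follows that

$$|Q_\pm|+t|Q_\pm'|\lessapprox ht_0^{-1/2}\quad\text{on }[z-t/N^2,z+t/N^2].\tag{A7}$$

Moreover, $W:=Q_--Q_+=\sum_{i\in I}a_iP_i$, and

$$S^\sharp(z)=Q_+(z)+\sum_{i\in I,\,\alpha_i>z}a_iP_i(z)=Q_-(z)-\sum_{i\in I,\,\alpha_i\le z}a_iP_i(z).\tag{A8}$$

*Step 5: three knots cannot form a narrow bump.* Let $\Delta(z)$ be the smaller of $1/(2T)$ and the distance from $z$ to the fourth nearest knot. If $k\le3$, set $\Delta(z)=1/(2T)$. When $\Delta(z)>0$, apply Step 4 with $t_0=\Delta(z)$, so that $|I|\le3$. We claim that

$$|S^\sharp(z)|\lessapprox h\Delta(z)^{-1/2}.\tag{A9}$$

This follows from (A7) if either sum in (A8) is empty. Otherwise one sum has a single term. Up to reflection and relabelling, $\alpha_1\le z\le\alpha_2\le\alpha_3$ with $\alpha_1<\alpha_2$. If there are only two knots in $I$, take $a_3=0$ and $\alpha_3=\alpha_2$.

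For $i=1,3$, we have $P_i(\alpha_2)=d_iP_i'(\alpha_2)$, where

$$d_i=\frac{\alpha_2-\alpha_i}{2-(\alpha_2-\alpha_i)^2/\sigma_i^2}.$$

Thus $d_1>0\ge d_3\ge-t$. Since $P_2(\alpha_2)=P_2'(\alpha_2)=0$,

$$W(\alpha_2)-d_3W'(\alpha_2)=a_1P_1(\alpha_2)(1-d_3/d_1).$$

The last factor is at least one, and $P_1$ is increasing on $[\alpha_1,\alpha_2]$. By (A7), $|a_1P_1(z)|\lessapprox ht_0^{-1/2}$. This proves (A9).

*Step 6: the centres of the bumps.* Let $k\ge4$, and apply Step 4 with $t_0=s(z)$. By (A5), every term in the sums in (A8) is $O(hs(z)^{-1/2})$. Together with (A9), this gives

$$|S^\sharp(z)|\lessapprox h\{\Delta(z)+s(z)\}^{-1/2}.$$

Sort the knots and consider all blocks of four consecutive ones. Select a block of smallest diameter, discard the blocks that share an index with it, and repeat. At most $\lfloor k/4\rfloor$ blocks are selected, and every block meets a selected block of no larger diameter.

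If $\Delta(z)<1/(2T)$, the four knots nearest to $z$ form a block of diameter at most $2\Delta(z)$. Some selected block then lies within $3\Delta(z)$ of $z$. Take one knot from each selected block and round it to the grid, obtaining $\mathcal K$. Since $s$ is Lipschitz, $\operatorname{dist}(z,\mathcal K)\lesssim\Delta(z)+s(z)$ for such $z$.

Consequently, $S^\sharp$ satisfies the bound in (A3) on $[-2,2]$. For $k\le3$, this holds with $\mathcal K=\emptyset$ by (A9). For $\Theta\subset\{p\le2\}$, it holds with $\mathcal K=\emptyset$ because $\sum|a_i|\lesssim h$.

Finally, split the integral in (A6) at $|z-v|=1/n$ and $|z-v|=1$. The inner part is $O(1/n)$ by the Lipschitz bound. The outer part is $O(h)$ by the Cauchy–Schwarz inequality. For the middle part, use

$$\int_{1/n<|z-v|<1}\frac{(|v-c|+h)^{-1/2}}{|z-v|}\,dv\lesssim(\log n)(|z-c|+h)^{-1/2},$$

which follows by splitting at $|v-c|=|z-c|/2$. Hence $F$ satisfies (A3). □

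### A.3. Proofs of the Theorems

**Proof of Theorem 1.** Put $\kappa(k)=\lfloor k/4\rfloor\{1/5-1/(4k)\}$. Let $\kappa$ be the largest value of $\sum_j\kappa(k_j)$, where $j$ runs over the normal true components, $k_j\ge1$ and $\sum_j(k_j-1)\le r$. If $\Theta\subset\{p\le2\}$, set $\kappa=0$ instead. We show that, almost surely,

$$\Lambda_n(m_0+r)\le\kappa\log n+O(\log\log n).\tag{A10}$$

This implies (b). If $4$ divides $k$, then $\kappa(k)=(k-1)/20-1/80$. For the other $k\ge4$, we have $\kappa(k)\le(k-1)/20-1/28$. Thus (A10) also implies (a).

We treat all sample sizes $n'\in[n,2n]$ together. With probability $1-O(n^{-9})$, the first $2n$ observations lie in $\Omega$.

*Step 1: localization.* The map $\gamma\mapsto f_\gamma$ is Lipschitz in the supremum norm. Cover $\{H\ge h\}$ by $n^{O(1)}$ balls of radius $n^{-6}$ in this norm, with centres $\gamma'$ in that set. The function $G=(f_{\gamma'}+n^{-6})1_\Omega$ satisfies $E\sqrt{G/f_0}\le1-H(\gamma')^2/2+o(1/n)$. Markov's inequality gives

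$$P\Big\{\sum_{i\le n'}\log(G/f_0)(X_i,Y_i)\ge-n'H(\gamma')^2/2\Big\}\lesssim e^{-nh^2/4}.$$

On each ball, $H(\gamma)^2\le2H(\gamma')^2$. For large $C_0$, with probability $1-O(n^{-2})$,

$$\ell_{n'}(\gamma)\le-nH(\gamma)^2/4\quad\text{whenever }H(\gamma)\ge h\text{ and }n\le n'\le2n.\tag{A11}$$

*Step 2: envelopes on $\Omega_1$.* Finitely many of the neighbourhoods in Section A.2 cover the compact set $\{H=0\}$, and hence cover $\{H\le h\}$. By (A1) and Lemmas A4 and A5, the set $\{H\le h\}$ is a union of $O(n^{\kappa/2})$ classes, indexed by the neighbourhood and the sets $\mathcal K$. Since $f_0\gtrsim1$ on $\Omega_1$, each class has a function $E_*$ with

$$|\sqrt{f_\gamma}-\sqrt{f_0}|\lessapprox hE_*\ \text{ on }\Omega_1,\qquad\|E_*1_{\Omega_1}\|_2\lessapprox1,\qquad E_*\lesssim h^{-1/2}.$$

*Step 3: an envelope on $\Omega_2$.* Consider a complex polydisc in $(u,y)$ of radius $(\log n)^{-C}$ about a point of $\Omega_2$. If $C$ is large, the exponent of each component density varies by at most one there. Thus $f_\gamma$ has positive real part, and $\sqrt{f_\gamma}$ is holomorphic and bounded on the polydisc.

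Taylor expansion to degree $O(\log n)$ on polydiscs of half this radius approximates every $\sqrt{f_\gamma}$, within $n^{-3}$ on $\Omega_2$, by an element of one space of piecewise polynomials of dimension $(\log n)^{O(1)}$. Let $(e_l)$ be an orthonormal basis of this space, and put $K=1+(\sum e_l^2)^{1/2}$. Then $\|K1_{\Omega_2}\|_2\lessapprox1$. Outside a fixed null set, for all $\gamma,\gamma'$,

$$|\sqrt{f_\gamma}-\sqrt{f_{\gamma'}}|\le K\big\{\|(\sqrt{f_\gamma}-\sqrt{f_{\gamma'}})1_\Omega\|_2+n^{-2}\big\}\quad\text{on }\Omega_2.\tag{A12}$$

*Step 4: covering.* With the normalizing constants treated as free parameters, the functions $\sqrt{f_\gamma}$ form a family definable in the real exponential field. This field is o-minimal [19], so the family is a VC-subgraph class [20]. Such a class with envelope $G$ can be covered by $C\epsilon^{-V}$ balls of $L^2$ radius $\epsilon\|G\|_2$, where $C$ and $V$ depend only on its VC index ([21], Theorem 2.6.7).

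On each class from Step 2, $\sqrt{f_\gamma}-\sqrt{f_0}$ has an envelope on $\Omega$ of norm $\lessapprox n^{-1/2}$. Put $\rho=n^{-1/2}(\log n)^{-A}$, with $A$ a large constant. Then $\{H\le h\}$ is covered by

$$\mathcal N\le n^{\kappa/2}(\log n)^{C(A)}$$

cells, each with a centre $\gamma'\in\{H\le h\}$ such that $\|(\sqrt{f_\gamma}-\sqrt{f_{\gamma'}})1_\Omega\|_2\le\rho$ throughout the cell. In the next step, the logarithmic factors in $\lessapprox$ do not depend on $A$.

*Step 5: the likelihood within a cell.* Let

$$\mathcal R=\Omega_1\cup\{(x,y)\in\Omega_2:2hK\le\sqrt{f_0}/(\log n)^2\}.$$

If $H(\gamma)\le h$, then $f_\gamma/f_0=1+O((\log n)^{-2})$ and $f_0\gtrsim h^2$ on $\mathcal R$, while $\int_{\Omega\setminus\mathcal R}f_\gamma\lessapprox1/n$.

For a cell with centre $\gamma'$, define $G=f_{\gamma'}$ on $\mathcal R$, $G=(\sqrt{f_{\gamma'}}+2\rho K)^2$ on $\Omega\setminus\mathcal R$, and $G=0$ elsewhere. By (A12), every $\gamma$ in the cell satisfies $f_\gamma\le G$ on $\Omega\setminus\mathcal R$, and

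$$\int_{\Omega\setminus\mathcal R}\big\{(G-f_{\gamma'})+|f_\gamma-f_{\gamma'}|\big\}\lessapprox\rho n^{-1/2}.$$

In particular, $\int G\le1+1/n$ when $A$ is large.

Put $\xi_\gamma=1_{\mathcal R}\log(f_\gamma/f_{\gamma'})$. Then $|\xi_\gamma|\lesssim(\log n)^{-2}$ and $E\xi_\gamma^2\lesssim\rho^2$. Using $\log t\le t-1$,

$$E\xi_\gamma\le\int_{\mathcal R}(f_\gamma-f_{\gamma'})+\int_{\mathcal R}\frac{(f_0-f_{\gamma'})(f_\gamma-f_{\gamma'})}{f_{\gamma'}}\lessapprox\rho n^{-1/2},$$

so $E\xi_\gamma\le1/n$ for large $A$. Bernstein's inequality gives

$$P\Big\{\sum_{i\le n'}\xi_\gamma(X_i,Y_i)>3\Big\}\le e^{-c(\log n)^2}.$$

Take a union bound over $n'$, over the cells, and over a supremum-norm $n^{-6}$-net of each cell. Passing to the net changes the sums by $O(n^{-4})$. With probability $1-O(n^{-2})$, simultaneously for all $n'$, all cells and all their members,

$$\ell_{n'}(\gamma)\le\sum_{i\le n'}\log(G/f_0)(X_i,Y_i)+4.$$

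*Step 6: conclusion.* The products $(\int G)^{-n'}\prod_{i\le n'}(G/f_0)(X_i,Y_i)$ form a nonnegative martingale with mean one. By the maximal inequality, the last sum exceeds $t+2$ for some $n'\le2n$ with probability at most $e^{-t}$. Take $t=\log\mathcal N+2\log\log n$ and sum over the cells. Together with (A11), this gives

$$\max_{n\le n'\le2n}\Lambda_{n'}(m_0+r)\le\kappa\log n+C\log\log n$$

with probability $1-O((\log n)^{-2})$. The Borel–Cantelli lemma along $n=2^l$ proves (A10). □

**Proof of Theorem 2.** We use the construction and notation of Section 3. Let $z$ be the residual from the normal true component. Define

$$\Psi(v)=\sum_ae_a(v-z_a)^2\log|v-z_a|.$$

This function is not identically zero, because it is not smooth. The moment conditions on $e$ give $|\Psi(v)|\lesssim(1+|v|)^{-1}$.

For $l\le g$, let $\mathcal C_l$ be a grid in $\delta J_l$ with spacing $s\log n$. It has $n^{\nu+o(1)}$ points. For each grid point $c$, put

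$$\Psi_c=\frac{\Psi((z-c)/s)\,1\{|z|\le1\}}{f_0(y|x)},\qquad\xi_c=\frac{\Psi_c-E\Psi_c}{\operatorname{sd}(\Psi_c)},\qquad Z_c=\frac1{\sqrt n}\sum_{i=1}^n\xi_c(X_i,Y_i).$$

Since $f_0\asymp1$ on $|z|\le1$, we have $E\Psi_c=O(s\log n)$, $\operatorname{Var}(\Psi_c)\asymp s$ and $|\xi_c|\lesssim s^{-1/2}$. Also $\int|\Psi(v)\Psi(v-b)|dv\to0$ as $|b|\to\infty$. Hence the correlations between distinct $\xi_c$ tend to zero uniformly.

Consider independent identically distributed vectors with $J$ centred, unit-variance coordinates bounded by $b$. By Proposition 2.1 of [22], the distribution function of the largest normalized coordinate sum differs from its Gaussian counterpart by $O(\{b^2\log^7(Jn)/n\}^{1/6})$. Here this error tends to zero. With $t=(2\nu\log n)^{1/2}$, Slepian's inequality therefore gives

$$\max_{c\in\mathcal C_l}Z_c\ge(1-o_P(1))\,t,\qquad l=1,\dots,g.\tag{A13}$$

By (2), $\psi_{\tilde\sigma}(z)+C_1z^2\log|z|$ is three times continuously differentiable, where $C_1=\varphi_{\tilde\sigma}(0)/(2\tilde\sigma^2)$. Therefore, on $\Omega$,

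$$\Big|\sum_ae_a\psi_{\tilde\sigma}(z-c-sz_a)+C_1s^2\Psi_cf_0\Big|\lessapprox s^3\varphi_\sigma(z).$$

For each $(c_1,\dots,c_g)\in\prod_l\mathcal C_l$, choose $\eta_l$ so that $-\eta_lC_1s^2\operatorname{sd}(\Psi_{c_l})=t/\sqrt n$. Then $|\eta_l|\lessapprox n^{-1/4-5\varepsilon/2}$. All the new component parameters converge to the true interior point. The resulting $\gamma$ thus belongs to $\Gamma_{m_0+r}$, after adding components of weight zero if needed.

On $\Omega$ we have $|z|\lesssim\log n$, so the derivatives in the Taylor remainders of Steps 1–3 of Section 3 are $\lessapprox\varphi_\sigma(z)\lesssim f_0$. Consequently,

$$V:=\frac{f_\gamma}{f_0}-1=\frac t{\sqrt n}\sum_{l=1}^g\xi_{c_l}+W,\qquad|W|\lessapprox\delta^{N_0}+s^8+\max_l\eta_l^2+\Big(\frac sn\Big)^{1/2}\quad\text{on }\Omega.$$

For small $\varepsilon$, this gives $|W|\le n^{-1/2-\varepsilon'}$ on $\Omega$ for some $\varepsilon'>0$. Moreover, $E[W1_\Omega]=O(n^{-9})$, because $V$ and the $\xi_c$ are centred.

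There are polynomially many choices of centres. Hoeffding's inequality and a union bound give, uniformly over them,

$$\sum_iW(X_i,Y_i)=o_P(1),\qquad\frac1n\sum_i\Big\{\sum_l\xi_{c_l}(X_i,Y_i)\Big\}^2=g+o_P(1).$$

Since $V\to0$ uniformly on $\Omega$, expansion of $\log(1+V)$ yields, again uniformly,

$$2\ell_n(\gamma)=2t\sum_lZ_{c_l}-gt^2+o_P(\log n).$$

Choose each $c_l$ to maximize $Z_c$. By (A13),

$$\Lambda_n(m_0+r)\ge(1-o_P(1))gt^2=\Big\{\frac g5-\frac g{g+2q}-4g\varepsilon-o_P(1)\Big\}\log n.$$

Since $\varepsilon$ is arbitrarily small, the theorem follows. □

**Proof of Theorem 3.** Comparison with $\gamma_0$ gives $\ell_n(\hat\gamma)\ge-o(n)$. By (A11), applied to $\Gamma_M$, we have $H(\hat\gamma)\to0$ almost surely. By compactness and identifiability, each true component is then the limit of a fitted component. Thus, eventually, $\hat m\ge m_0$ and $\mathcal M(\hat\gamma)\ge\mathcal M(\gamma_0)$.

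The same comparison gives

$$a_n(\hat m-m_0)+b_n\{\mathcal M(\hat\gamma)-\mathcal M(\gamma_0)\}\le\Lambda_n(\hat m).$$

If $a_n\ge(\log n)/20$, Theorem 1(a) excludes $\hat m>m_0$ for large $n$. If also $b_n/\log\log n\to\infty$, Theorem 1(b) with $r=0$ gives $\mathcal M(\hat\gamma)=\mathcal M(\gamma_0)$. Each fitted support contains the corresponding true support, so the supports coincide. This proves (a).

For (b), put $r=M-m_0$. By (1), the minimum of (3) at order $M$, minus its minimum at order $m_0$, is at most

$$\{cr-r/20+11/10+o_P(1)\}\log n.$$

This is negative with probability tending to one when $r>22/(1-20c)$. If $a_n=o(\log n)$, use instead the lower bound $2/35$ at order $m_0+6$. Since eventually $\hat m\ge m_0$, part (b) follows. The last assertion follows from (a), and from (b) applied to a single interior normal component. □
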